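\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The optimal accuracy exponent of semidefinite formulations for maximizing the sum of two generalized Rayleigh quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Semidefinite formulations for the sum of two Rayleigh quotients}
\institute{}
\maketitle

\begin{abstract}
Maximizing one generalized Rayleigh quotient is a single semidefinite program (SDP), whereas the sum of two quotients (SRQ) is usually treated through a one-parameter family of subproblems. In this paper, we determine how large a single SDP must be in order to solve (SRQ) within $\epsilon$, when its feasible set depends only on the denominators and on $\epsilon$, and the numerators, of norm at most one, enter the objective linearly. A grid of parameter values gives size $O(\epsilon^{-1/2})$ for any fixed denominators. We prove that the exponent $1/2$ is optimal in the worst case: for every $\eta>0$, there are fixed denominators, of a dimension depending only on $\eta$, for which every such SDP has size at least $\epsilon^{-1/2+\eta}$ for all small $\epsilon$. It suffices that their pencil has two eigenvalues of large multiplicity. For all pencils of large dimension with simple eigenvalues, we obtain the lower bound $\epsilon^{-1/4+\eta}$.

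\keywords{fractional programming \and Rayleigh quotient \and semidefinite programming \and hidden convexity \and extended formulation}
\subclass{90C32 \and 90C26 \and 90C22}
\end{abstract}

\section{Introduction}

Given symmetric matrices $B,D$ and positive definite matrices $W,V$ of order $n$, consider
\[
{\rm(SRQ)}~~\max_{x\ne0}\frac{x^TBx}{x^TWx}+\frac{x^TDx}{x^TVx}.
\]
The problem arises, for example, in sparse Fisher discriminant analysis \cite{Zhang}. A linear change of variables turns $V$ into the identity and the eigenvalues of the pencil $(W,V)$ into those of $W$. We therefore work with
\[
{\rm(P)}~~v(B,D)=\max_{\|x\|=1}f_{B,D}(x),\qquad f_{B,D}(x)=\frac{x^TBx}{x^TWx}+x^TDx .
\]

Problem (P) may have local non-global maximizers \cite{Zhang}, and the usual global methods search over a scalar parameter. Nguyen, Sheu and Xia \cite{NSX} reduce (P) to maximizing a univariate function that is evaluated by semidefinite programming (SDP). Wang, Wang and Xia \cite{WWX} bound this function by a saw-tooth curve and reach accuracy $\epsilon$ with $O(1/\epsilon)$ SDP subproblems. A later approximation algorithm of Wang and Xia \cite{WX} runs in linear time. One would like to know whether the scalar search can be removed, that is, whether (P) is a compact SDP in disguise, as a single quotient is. Computational complexity is no obstacle. For fixed $n$ and rational data, quantifier elimination \cite{BPR} computes $v(B,D)$ within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. Xia \cite[Section 5]{Xia} conjectures that every polynomially solvable problem has a hidden convex reformulation.

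We study this question for SDPs whose feasible set does not depend on the numerators. An \emph{SDP formulation of size $N$} is a problem
\begin{equation}\label{form}
\tilde v(B,D)=\sup\{B\bullet X(\zeta)+D\bullet Y(\zeta):~{\mathcal L}(\zeta)\succeq0\},
\end{equation}
where $X,Y,{\mathcal L}$ are affine symmetric-matrix-valued functions of finitely many variables $\zeta$, and ${\mathcal L}(\zeta)$ has order $N$. Several blocks and linear inequalities are allowed, and their orders are added. The formulation is \emph{$\epsilon$-accurate} if
\[
|\tilde v(B,D)-v(B,D)|\le\epsilon\quad\text{whenever }\|B\|,\|D\|\le1 .
\]
The maps $X,Y,{\mathcal L}$ may depend on $W$ and $\epsilon$ in any way. Let $N_W(\epsilon)$ be the least size of an $\epsilon$-accurate formulation.

Two lines of work give lower bounds for SDP formulations. Scheiderer \cite{Sch} and Fawzi \cite{Faw} exhibit convex semialgebraic sets with no exact formulation. Such results leave room for very small approximate ones. For instance, the disc has no exact linear formulation, but Ben-Tal and Nemirovski \cite{BN} approximate it by one of size $O(\log(1/\epsilon))$. Lee, Raghavendra and Steurer \cite{LRS} treat approximate formulations, and their work has recently been strengthened and extended \cite{KL,GHR}. These bounds grow with the dimension and concern constraint satisfaction problems, combinatorial polytopes or separable states.

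In this paper, we determine the worst-case exponent of $N_W(\epsilon)$:
\begin{equation}\label{exponent}
\sup_{n,\,W}~\liminf_{\epsilon\to0}\frac{\log N_W(\epsilon)}{\log(1/\epsilon)}
=\sup_{n,\,W}~\limsup_{\epsilon\to0}\frac{\log N_W(\epsilon)}{\log(1/\epsilon)}=\frac12 .
\end{equation}
The upper bound is elementary and uses one block for each point of a grid of values of $x^TWx$. The main result is the lower bound. For every $\eta>0$, we have $N_W(\epsilon)\ge\epsilon^{-1/2+\eta}$ for all small $\epsilon$, provided that $W$ has two distinct eigenvalues of multiplicity at least $n_0(\eta)$. Thus, already for $W={\rm diag}(2I,I)$ in large dimension, no choice of auxiliary variables or valid inequalities improves the exponent of the grid by more than $\eta$. For every $W$ of large order with simple eigenvalues, we obtain the exponent $1/4-\eta$.

The proof has two parts. First, we show that averaging turns the certificates of an arbitrary SDP into sums of squares of polynomials on each level set of $x^TWx$. The error is a large power of $\epsilon$, while the degree is only a small power of $1/\epsilon$. The strategy of reducing general SDPs to sums of squares is due to \cite{LRS}, and our averaging estimate is a spherical analogue of velocity averaging \cite{GLPS}. Second, we construct instances whose Lagrange multiplier has a kink at a prescribed level. A Taylor expansion, in the spirit of \cite{Sch,Faw}, shows that low-degree certificates detect the kink. Almost $\epsilon^{-1/2}$ positions of the kink can be distinguished, and this forces the size of the SDP.

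The paper is organized as follows. Section 2 collects the tools. Section 3 proves the averaging theorem, and Section 4 analyzes the hard instances. The bounds on $N_W(\epsilon)$ are established in Section 5. Section 6 concludes.

Throughout, $A\bullet B=\tr(AB^T)$, and ${\mathcal S}^N_+$ is the cone of positive semidefinite matrices of order $N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The unit sphere of $\R^p$ is $S^{p-1}$. Spheres and orthogonal groups carry their invariant probability measures. For a matrix-valued function $F$, we put $\|F\|_1=\int\|F\|_*$ and $\|F\|_2^2=\int\|F\|_F^2$. The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries}

In this section, we first pass from formulations to factorizations. Then we give a lower bound on the order of a nearly triangular factorization. Finally, we list some classical inequalities.

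The first lemma is a version of the factorization theorem of \cite{GPT}, with a rescaling similar to that of \cite{BDP}.

\begin{lem}\label{lem:fact}
Suppose that there is an $\epsilon$-accurate formulation of size $N$, with $0<\epsilon\le1$. Then there is a Borel map $Q:S^{n-1}\to{\mathcal S}_+^{N+1}$ with $\tr Q\le1$ and the following property. If $\|B\|,\|D\|\le1$ and $f_{B,D}\ge0$ on $S^{n-1}$, then some $P\succeq0$ satisfies
\[
|Q(x)\bullet P-f_{B,D}(x)|\le3\epsilon\quad(x\in S^{n-1}),\qquad \tr P\le C(N+1),
\]
where $C$ depends only on $W$.
\end{lem}

\begin{proof}
Give pairs of symmetric matrices the norm dual to $\max\{\|B\|,\|D\|\}$. Since $\tilde v\ge v-\epsilon$, separation shows that $(xx^T/x^TWx,\,xx^T)$ has distance at most $\epsilon$ from the convex set $\{(X(\zeta),Y(\zeta)):{\mathcal L}(\zeta)\succeq0\}$. Choose a feasible $\zeta_x$ whose image is at distance less than $2\epsilon$. By compactness, $x\mapsto\zeta_x$ can be taken Borel with finitely many values.

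Restrict $\zeta$ to the affine hull of the feasible set and remove the common kernel of the matrices ${\mathcal L}(\zeta)$. The constraint becomes strictly feasible. If $f_{B,D}\ge0$, then $\tilde v(-B,-D)\le\epsilon$. Conic duality gives $P_0\succeq0$ and $c\ge0$ such that, for all feasible $\zeta$,
\[
B\bullet X(\zeta)+D\bullet Y(\zeta)+\epsilon={\mathcal L}(\zeta)\bullet P_0+c .
\]
Hence $Q(x)={\rm diag}({\mathcal L}(\zeta_x),1)$ and $P={\rm diag}(P_0,c)$ have error at most $3\epsilon$.

Compress all matrices to the sum of the ranges of the $Q(x)$. Let $\bar Q\succ0$ maximize the determinant over the convex hull of the $Q(x)$. First-order optimality gives $\bar Q^{-1}\bullet Q(x)\le N+1$. Replace $Q$ by $\bar Q^{-1/2}Q\bar Q^{-1/2}/(N+1)$ and $P$ by $(N+1)\bar Q^{1/2}P\bar Q^{1/2}$. Inner products are unchanged, $\tr Q\le1$, and $\tr P\le(N+1)(\max f_{B,D}+3\epsilon)$. Padding with zeros restores the order $N+1$. \qed
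\end{proof}

The next lemma uses the familiar determinant potential.

\begin{lem}\label{lem:det}
Let $\Lambda_1,\ldots,\Lambda_m,P_1,\ldots,P_m\in{\mathcal S}^N_+$ satisfy, for all $i,j$,
\[
\Lambda_i\bullet P_i\ge1,\qquad\sum_{l<i}\Lambda_l\bullet P_i\le\frac12,\qquad\Lambda_j\bullet P_i\le T .
\]
Then $m\le N\log_2(1+2m^2T)$.
\end{lem}

\begin{proof}
After compressing to the range of $\sum_iP_i$, which can only decrease $N$, and applying a congruence, we may assume $\sum_iP_i=I$. Then $\tr P_i\le N$ and $\tr\Lambda_j\le mT$. Let $S_i=\frac1{2N}I+\sum_{j\le i}\Lambda_j$. We have $S_{i-1}\bullet P_i\le1$, and therefore $S_i\bullet P_i\ge2S_{i-1}\bullet P_i>0$. So the matrix $S_{i-1}^{-1/2}S_iS_{i-1}^{-1/2}\succeq I$ has an eigenvalue at least $2$. By the arithmetic-geometric mean inequality,
\[
2^m\le\frac{\det S_m}{\det S_0}=\det\Big(I+2N\sum_j\Lambda_j\Big)\le(1+2m^2T)^N .
\]
This proves the lemma. \qed
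\end{proof}

We use the following three inequalities.
\begin{itemize}
\item[(I1)] (Powers--St{\o}rmer \cite{PS}) If $A,A'\succeq0$, then $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$.
\item[(I2)] (Bernstein \cite[Chapter 4]{DL}) A trigonometric polynomial $T$ of degree at most $d$ satisfies $\int_0^{2\pi}\|T'\|\le d\int_0^{2\pi}\|T\|$.
\item[(I3)] (Markov \cite[Chapter 4]{DL}, iterated) If a polynomial in $\tau$ of degree at most $d$ has norm at most $M$ on $[-h,h]$, then its coefficient of $\tau^j$ has norm at most $M(d^2/h)^j$.
\end{itemize}
Both (I2) and (I3) hold for values in any normed space. For (I3) this follows by duality. For (I2) it follows from the Riesz interpolation formula, which writes $T'$ as a combination of translates of $T$ with total absolute weight $d$.

For $\nu>0$, let $Z_j^\nu$ be the Gegenbauer polynomial of degree $j$, normalized by $Z^\nu_j(1)=1$. For $\nu=(p-2)/2$, it is the zonal spherical harmonic of $S^{p-1}$. By \cite[Sections 4.7 and 7.33]{Sz},
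\begin{equation}\label{geg1}
|Z_j^\nu(\cos\theta)|\le\min\{1,C_\nu(j\sin\theta)^{-\nu}\},\qquad
(Z_j^\nu)'=\frac{j(j+2\nu)}{2\nu+1}Z_{j-1}^{\nu+1}.
\end{equation}
Thus, for $j\ge k$, the $k$-th derivative of $Z_j^\nu$ is $Z_{j-k}^{\nu+k}$ times a positive factor of order $j^{2k}$. Consequently, with $C=C(\nu,k)$,
\begin{equation}\label{geg2}
\begin{aligned}
&(Z_j^\nu)^{(k)}(1)\ge j^{2k}/C&&\text{if }j\ge k,\\
&|(Z_j^\nu)^{(k)}(\tau)|\le C(1-\tau^2)^{-k}\quad&&\text{if }\nu\ge k,~|\tau|<1,~j\ge0 .
\end{aligned}
\end{equation}

\section{Sum-of-squares certificates by averaging}

In this section, we show that a suitable average of any bounded positive semidefinite matrix function is very close to a sum of squares of low degree.

If $W$ has two eigenvalues, each of multiplicity $p$, then the intermediate level sets of $x^TWx$ on the unit sphere are copies of
\[
\Omega_p=S^{p-1}\times S^{p-1}.
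\]
The group $G_p=O(p)\times O(p)$ acts on $\Omega_p$. For $x=(y,z)\in\Omega_p$ and $\omega\in S^{q-1}$, put $x\otimes\omega=(y\otimes\omega,z\otimes\omega)\in\Omega_{pq}$. Let ${\mathcal P}_d$ denote the matrix-valued polynomials of degree at most $d$ in each of $y$ and $z$. Let $\Sigma_d$ be the cone of all $H^TH$, where $H\in{\mathcal P}_d$ has $N$ columns and any number of rows.

Fix $k\ge1$ and put $\kappa=2k+2$. For $g\in G_{p\kappa}$ and a function $F$ on $\Omega_{p\kappa}$, define a function on $\Omega_p$ by
\[
({\mathcal A}_gF)(x)=\Ex_{\omega\in S^{\kappa-1}}F(g(x\otimes\omega)).
\]
This operator preserves positive semidefiniteness and pointwise bounds on the trace. It maps $\Sigma_d$ into $\Sigma_d$, as one sees by averaging Gram matrices. Moreover, $\Ex_g\|{\mathcal A}_gF\|_1\le\|F\|_1$. In this section $p\ge3$, and constants depend only on $p$ and $k$.

\begin{lem}\label{lem:avg}
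Let $H$ be a bounded Borel matrix function on $\Omega_{p\kappa}$, and let $Y$ be a Borel function on $S^{\kappa-1}$ with $|Y|\le1$. Put $h_g(x)=\Ex_\omega Y(\omega)H(g(x\otimes\omega))$, and let $\tilde h_g$ be its orthogonal projection onto ${\mathcal P}_d$, where $d\ge1$. Then
\[
\Ex_g\|h_g-\tilde h_g\|_2^2\le Cd^{-2k}\|H\|_2^2 .
\]
\end{lem}

\begin{proof}
Since $\Ex_g\|h_g\|_2^2\le\|H\|_2^2$, we may assume that $d\ge k$ and, by density, that $H$ is a polynomial. Let $H_{jl}$ be its component of harmonic degree $j$ in the first variable and $l$ in the second. Put $\nu=(p\kappa-2)/2\ge k$ and $\nu'=(p-2)/2$. Schur orthogonality and the addition theorem give, for $(y,z),(y',z')\in\Omega_{p\kappa}$,
\begin{equation}\label{schur}
\Ex_g\,H(g(y,z))\bullet H(g(y',z'))=\sum_{j,l}\|H_{jl}\|_2^2\,Z^\nu_j(y^Ty')Z^\nu_l(z^Tz').
\end{equation}

Take $x,x'\in\Omega_p$ whose first components have inner product $\alpha$ and whose second components have inner product $\beta$. We compute $\Ex_g\,h_g(x)\bullet h_g(x')$ in two ways. The law of $h_g$ is invariant under $G_p$, so we may apply the analogue of (\ref{schur}) on $\Omega_p$ to $h_g$. We may also apply (\ref{schur}) to $H$. With $c_{jl}=\Ex_g\|(h_g)_{jl}\|_2^2$, this gives
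\[
\sum_{j,l}c_{jl}Z_j^{\nu'}(\alpha)Z_l^{\nu'}(\beta)
=\sum_{j,l}\|H_{jl}\|_2^2\,\Ex\big[Y(\omega)Y(\omega')Z_j^\nu(\alpha\tau)Z_l^\nu(\beta\tau)\big]
\]
for all $\alpha,\beta\in[-1,1]$, where $\omega,\omega'$ are independent and $\tau=\omega^T\omega'$.

Differentiate $k$ times in $\alpha$ at $\alpha=\beta=1$. By (\ref{geg2}),
\[
\sum_{j\ge k}\sum_lj^{2k}c_{jl}\le C\|H\|_2^2\,\Ex(1-\tau^2)^{-k}.
\]
The density of $\tau$ is proportional to $(1-\tau^2)^{k-1/2}$, so the last expectation is finite. The same estimate holds with $j$ and $l$ exchanged. Summing $c_{jl}$ over $\max\{j,l\}>d$ proves the lemma. \qed
\end{proof}

Lemma \ref{lem:avg} makes an average smooth, but a smooth positive semidefinite function need not have a smooth square root. A second average splits off a sum of squares. The remainder has smaller mass and is still positive semidefinite, which allows us to iterate.

\begin{lem}\label{lem:step}
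Let $F:\Omega_{p\kappa^2}\to{\mathcal S}_+^N$ be Borel with $\tr F\le1$. Let $d\ge1$ and $\delta=\sqrt N d^{-k}$. For independent uniform $g_1\in G_{p\kappa^2}$ and $g_2\in G_{p\kappa}$, we can write
\[
{\mathcal A}_{g_2}{\mathcal A}_{g_1}F=S+F'+E,
\]
where $S\in\Sigma_{d^8}$, $F'\succeq0$, $\tr F'\le1$, and
\[
\Ex\|F'\|_1\le Cd^{-1}\|F\|_1+C\delta,\qquad\Ex\|E\|_1\le C\delta .
\]
\end{lem}

\begin{proof}
For bounded $d$ we can take $S=F'=0$, so assume that $d$ is large. Put $F_1={\mathcal A}_{g_1}F$, and let $\tilde F_1$ be its projection onto ${\mathcal P}_d$. Lemma \ref{lem:avg} with $Y=1$, together with $\|\cdot\|_*\le\sqrt N\|\cdot\|_F$, gives
\begin{equation}\label{F1}
\Ex\|F_1-\tilde F_1\|_1\le C\delta,\qquad\Ex\|F_1\|_1=\|F\|_1 .
\end{equation}

Put $H=F_1^{1/2}$ and $\psi_x(\omega)=H(g_2(x\otimes\omega))$. Let $Y_1,\ldots,Y_T$ be an orthonormal basis of the spherical harmonics of degree at most $d^2$ on $S^{\kappa-1}$. Then $T\le Cd^{4k+2}$ and $|Y_i|^2\le T$. Let $h(x)$ be the matrix obtained by stacking the $T$ blocks $\Ex_\omega Y_i(\omega)\psi_x(\omega)$. Let $\psi_x^>$ be the part of $\psi_x$ of harmonic degree above $d^2$. Parseval's identity reads
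\[
({\mathcal A}_{g_2}F_1)(x)=h(x)^Th(x)+F'(x),\qquad F'(x):=\Ex_\omega\,\psi_x^>(\omega)^T\psi_x^>(\omega).
\]
In particular, $F'\succeq0$, $\tr F'\le1$ and $\|h\|_2\le1$. Let $\tilde h$ be the projection of $h$ onto ${\mathcal P}_{d^8}$. Put $S=\tilde h^T\tilde h$ and $E=h^Th-S$. Lemma \ref{lem:avg} gives
\[
\Ex\|h-\tilde h\|_2^2\le CT^2d^{-16k}\le Cd^{-4k}.
\]
Since $\|E\|_1\le2\|h-\tilde h\|_2$, the bound on $E$ follows.

It remains to bound $F'$. By (\ref{geg1}), there is $\theta\in(0,Cd^{-2}]$ such that $Z_j^k(\cos\theta)\le1/2$ for all $j>d^2$. Note that $k=(\kappa-2)/2$. Let $(\omega,\omega')$ be a uniform pair with $\omega^T\omega'=\cos\theta$, and let $\psi_{x,j}$ be the component of $\psi_x$ of degree $j$. Then
\begin{equation}\label{jackson}
\Ex\|\psi_x(\omega)-\psi_x(\omega')\|_F^2=2\sum_j\|\psi_{x,j}\|_2^2\big(1-Z_j^k(\cos\theta)\big)\ge\tr F'(x).
\end{equation}
Let $(y,y')$ and $(z,z')$ be independent uniform orthonormal pairs in $\R^{p\kappa}$, and put
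\[
X_t=(y\cos t+y'\sin t,\;z\cos t+z'\sin t).
\]
For uniform $g_2$, the pair $(g_2(x\otimes\omega),g_2(x\otimes\omega'))$ has the law of $(X_0,X_\theta)$. The process $X_t$ is stationary with uniform marginals, and $\tilde F_1(X_t)$ is a trigonometric polynomial of degree at most $2d$. For fixed $g_1$, it follows from (\ref{jackson}), (I1) and (I2) that
\[
\Ex_{g_2}\|F'\|_1\le\Ex\|F_1(X_\theta)-F_1(X_0)\|_*\le2\|F_1-\tilde F_1\|_1+2d\theta\|\tilde F_1\|_1 .
\]
Now average over $g_1$ and use (\ref{F1}). \qed
\end{proof}

\begin{thm}\label{thm:sos}
For all $p\ge3$ and $k\ge1$, there are an integer $q$ and a constant $C$ with the following property. Let $N,d\ge1$, and let $Q:\Omega_{pq}\to{\mathcal S}^N_+$ be Borel with $\tr Q\le1$. Then there are $g\in G_{pq}$, a random unit vector $\omega\in\R^q$ and $S\in\Sigma_d$ such that the function $\bar Q(x)=\Ex_\omega Q(g(x\otimes\omega))$ on $\Omega_p$ satisfies
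\[
\|\bar Q-S\|_1\le C\sqrt N\,d^{-k}.
\]
\end{thm}

\begin{proof}
Take $q=\kappa^{2k}$ and apply Lemma \ref{lem:step} $k$ times, with independent rotations. The first application is to $F_0=Q$, and each later one is to the remainder $F'$ of the preceding one. The $i$-th remainder satisfies $\Ex\|F_i\|_1\le Cd^{-i}+C\delta$. The later averaging operators keep the earlier terms $S$ in $\Sigma_{d^8}$ and do not increase the expected norms of the earlier terms $E$. Hence, for some choice of rotations, ${\mathcal A}_{g_{2k}}\cdots{\mathcal A}_{g_1}Q$ is within $C\delta$ of $\Sigma_{d^8}$.

This function has the required form, with
\[
g=g_1(g_2\otimes I_\kappa)\cdots(g_{2k}\otimes I_{\kappa^{2k-1}}),\qquad\omega=\omega_{2k}\otimes\cdots\otimes\omega_1,
\]
where the $\omega_i$ are independent and uniform on $S^{\kappa-1}$. Applying what we have proved with $8k$ and $\lfloor d^{1/8}\rfloor$ in place of $k$ and $d$ gives the theorem. \qed
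\end{proof}

\section{A family of hard instances}

In this section, we first construct the instances and then bound the order of their low-degree certificates from below.

Fix $\gamma\in(0,1/10]$, and put $L=\lceil1/\gamma\rceil$ and $p=3(L+1)\ge33$. For small $\epsilon>0$, define
\begin{equation}\label{par}
R=\epsilon^\gamma,\qquad\Delta=\frac{\sqrt\epsilon}{R^2},\qquad d=\lceil R^{-1/(2p)}\rceil,\qquad m=\Big\lfloor\frac R{2\Delta}\Big\rfloor .
\end{equation}
Then $\Delta\le R^3$, $R^L\le\epsilon$ and $\epsilon/R^2=R^2\Delta^2$. The symbols $O$ and $o$ refer to $\epsilon\to0$ with $\gamma$ fixed, and are uniform in all other variables.

Let $J_0={\rm diag}(I_3,-I_3)$. Denote the coordinate vectors of $\R^6$ by $e_+,\hat u_1,\hat u_2$, $e_-,\hat u_3,\hat u_4$, in this order. For $\xi\in[0,R]$, put $c_\pm=\sqrt{(1\pm\xi)/2}$ and
\[
\hat t=c_+e_++c_-e_-,\qquad\hat a=c_-e_+-c_+e_- .
\]
Write $v\in\R^6$ as $v=t\hat t+a\hat a+\sum_lu_l\hat u_l$. With $r=s-\xi$ and $b=\sqrt{1-\xi^2}$, we have
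\begin{equation}\label{constraint}
\begin{aligned}
v^T(J_0-sI)v={}&-rt^2+2b\,at-(\xi+s)a^2\\
&+(1-s)(u_1^2+u_2^2)-(1+s)(u_3^2+u_4^2).
\end{aligned}
\end{equation}
The basic form is
\[
A_r(v)=a^2+\frac r2u_2^2+\Big(R+\frac{r^2}R\Big)(u_3^2+u_4^2).
\]

An instance of (P) corresponds to a form that is affine in $s$. We remove the term in $r^2$ by chaining $L+1$ copies of $A_r$. Let $\Pi$ be the orthogonal projection that sets $u_3$ and $u_4$ to zero. For $x=(x_0,\ldots,x_L)\in(\R^6)^{L+1}=\R^{2p}$, put
\[
\Psi_r(x)=\sum_{l=0}^LA_r(x_l)+\frac1R\sum_{l=0}^{L-1}\|x_{l+1}-r\Pi x_l\|^2+\frac{r^2}R\|\Pi x_L\|^2 .
\]
The coefficient of $r^2$ in $\Psi_r(x)$ is $\|x\|^2/R$. Let $J={\rm diag}(J_0,\ldots,J_0)$, and define the symmetric matrix $M_\xi(s)$ by
\[
x^TM_\xi(s)x=\Psi_r(x)+\frac rR\,x^T(J-sI)x .
\]
The terms in $r^2$ cancel. So $M_\xi(s)$ is affine in $s$, with coefficients of norm $O(1/R)$.

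\begin{lem}\label{lem:psd}
Let $R\le1/2$ and $\xi\in[0,R]$. For every $s\in[-1,1]$, there is $\lambda\in\R$ such that $M_\xi(s)+\lambda(J-sI)\succeq0$.
\end{lem}

\begin{proof}
Take $\lambda=\max\{-r,0\}-r/R$. It suffices to show that
\[
A_r(v)+\max\{-r,0\}\,v^T(J_0-sI)v\ge0\quad\text{for all }v .
\]
This is clear for $r\ge0$. For $r<0$, the left-hand side equals
\begin{align*}
&(|r|t+ba)^2+s^2a^2+|r|(1-s)u_1^2+|r|\big(\tfrac12-s\big)u_2^2\\
&\qquad+\Big(R+\frac{r^2}R-|r|(1+s)\Big)(u_3^2+u_4^2).
\end{align*}
All terms are nonnegative, because $s<\xi\le1/2$ and $R+r^2/R\ge2|r|$. \qed
\end{proof}

The multiplier has a kink at $s=\xi$. We now interlace $m$ levels with $m$ kinks in $[0,R]$:
\begin{equation}\label{nodes}
s_i=R-2i\Delta,\qquad\xi_i=s_i+\Delta\qquad(i=1,\ldots,m).
\end{equation}

\begin{thm}\label{thm:kink}
Let $H_1,\ldots,H_m$ be matrix-valued homogeneous polynomials of degree $2d$ on $\R^{2p}$ with $N$ columns, and let $P_1,\ldots,P_m\in{\mathcal S}_+^N$. Suppose that, for all $i,j$ and all unit vectors $x$ with $x^TJx=s_j$,
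\begin{equation}\label{cert}
\|H_j(x)P_i^{1/2}\|_F^2=x^TM_{\xi_i}(s_j)x+O(R^2\Delta^2).
\end{equation}
Then $N\ge\epsilon^{-1/2+4\gamma}$, provided that $\epsilon$ is sufficiently small.
\end{thm}

\begin{proof}
We attach a matrix $\ell_{ji}$ to each pair $(j,i)$, and then apply Lemma \ref{lem:det} to the numbers $\|\ell_{ji}\|_F^2$. Write $s=s_j$, $\xi=\xi_i$ and
\[
r=s-\xi=(2(i-j)-1)\Delta .
\]
Thus $0<|r|\le R$.

\emph{Step 1: a chart of the level set.} By (\ref{constraint}), the vector
\[
\hat a+\frac{\xi+s}{b+\sqrt{1-s^2}}\,\hat t
\]
is isotropic for $J_0-sI$. Let $\hat w$ be its multiple with $\hat t^T(J_0-sI)\hat w=1$. The $a$-coordinate of $\hat w$ is $w_a=1+o(1)$. For $u\in\R^3$, put
\begin{align*}
\sigma(u)&=(1-s)(u_1^2+u_2^2)-(1+s)u_3^2,\\
v(u)&=\hat t+u_1\hat u_1+u_2\hat u_2+u_3\hat u_3+\tfrac12(r-\sigma(u))\hat w,\\
x(u)&=(v(u),rv(u),\ldots,r^Lv(u)),\\
\phi(u)&=H_j(x(u))P_i^{1/2}.
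\end{align*}
Then $v(u)^T(J_0-sI)v(u)=0$, so (\ref{cert}) applies to $x(u)/\|x(u)\|$. Moreover, $\phi$ is a polynomial of degree at most $4d$.

Let $h=R^{1/4}$ and $u\in[-h,h]^3$. We have $\|x(u)\|^2=1+O(h^2)$ and $dh^2=o(1)$. Also,
\[
\Psi_r(x(u))=(1+r^2+\cdots+r^{2L})A_r(v(u))+O(Ru_3^2+R^{2L+1}).
\]
By homogeneity, (\ref{cert}) becomes
\begin{equation}\label{local}
\|\phi(u)\|_F^2=(1+o(1))\Big[\frac{w_a^2}4(r-\sigma(u))^2+\frac r2u_2^2\Big]+O(Ru_3^2+R^2\Delta^2).
\end{equation}
In particular, $\|\phi\|_F\le1$ on the cube. Let $\phi_l$ be the homogeneous part of $\phi$ of degree $l$, and let $e_1,e_2,e_3$ be the coordinate vectors of $\R^3$. For small $\epsilon$, we have $(4d)^2/h\le R^{-1/3}$. Hence (I3) gives
\begin{equation}\label{coef}
\|\phi_l(e_1)\|_F,~\|\phi_l(e_2)\|_F\le R^{-l/3}.
\end{equation}

\emph{Step 2: a divided difference.} Let $u_*$ be a square root of $r/(1-s)$. It is real for $j<i$ and imaginary for $j\ge i$. Define the real matrix
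\[
\ell_{ji}=\frac{\phi(u_*e_1)-\phi(-u_*e_1)}{2u_*}=\sum_{l\ge0}\phi_{2l+1}(e_1)\Big(\frac r{1-s}\Big)^l .
\]
By (\ref{coef}),
\begin{equation}\label{ellbound}
\|\ell_{ji}\|_F=O(R^{-1/3}),\qquad\|\ell_{ji}-\phi_1(e_1)\|_F=O(|r|/R).
\end{equation}
For $j<i$, the points $\pm u_*e_1$ lie in the cube, and the bracket in (\ref{local}) vanishes there. So $\|\ell_{ji}\|_F^2=O(R^2\Delta^2/r)$, and
\begin{equation}\label{off}
\sum_{j<i}\|\ell_{ji}\|_F^2=O\big(R^2\Delta\log(1/\epsilon)\big)=o(\Delta).
\end{equation}

\emph{Step 3: the diagonal.} Let $j=i$, so that $r=-\Delta$. Put $c=\sqrt{(1-s)/(1+s)}\le1$. The form $\sigma$ vanishes on the four lines spanned by $e_1\pm ce_3$ and $e_2\pm ce_3$. On their intersections with the cube, (\ref{local}) gives $\|\phi\|_F=O(R^{3/4})$. By (I3),
\[
\|\phi_2(e_1\pm ce_3)\|_F,~\|\phi_2(e_2\pm ce_3)\|_F=O(R^{3/4-2/3})=o(1).
\]
Adding the two signs shows that $\phi_2(e_1)+c^2\phi_2(e_3)$ and $\phi_2(e_2)+c^2\phi_2(e_3)$ both have norm $o(1)$. Hence
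\begin{equation}\label{rigid}
\|\phi_2(e_1)-\phi_2(e_2)\|_F=o(1).
\end{equation}

Next take $u=\tau\sqrt\Delta\,e_\mu$, with $\mu\in\{1,2\}$ and $|\tau|\le1$. By (\ref{coef}), the terms of $\phi(u)$ of degree at least three have total norm $O(\Delta^{3/2}/R)=o(\Delta)$. Dividing (\ref{local}) by $\Delta^2$, we obtain, uniformly in $\tau$,
\[
\Big\|\frac{\phi_0}\Delta+\tau\frac{\phi_1(e_\mu)}{\sqrt\Delta}+\tau^2\phi_2(e_\mu)\Big\|_F^2=\frac{(1+\tau^2)^2}4-\frac{\mu-1}2\tau^2+o(1).
\]
The left-hand side is a polynomial of degree at most four in $\tau$, so its coefficients converge as well. Therefore $\|\phi_0\|_F/\Delta=\frac12+o(1)$, and
\begin{align*}
\|\phi_1(e_1)\|_F^2+2\phi_0\bullet\phi_2(e_1)&=\Delta/2+o(\Delta),\\
\|\phi_1(e_2)\|_F^2+2\phi_0\bullet\phi_2(e_2)&=o(\Delta).
\end{align*}
Subtracting and using (\ref{rigid}) gives $\|\phi_1(e_1)\|_F^2\ge\Delta/2-o(\Delta)$. Since $\Delta/R=o(\sqrt\Delta)$, it follows from (\ref{ellbound}) that, for small $\epsilon$,
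\begin{equation}\label{diag}
\|\ell_{ii}\|_F^2\ge\Delta/3 .
\end{equation}

\emph{Step 4: the order of the factorization.} At $u=\pm u_*e_1$ we have $\sigma(u)=r$, and hence $v(u)=\hat t\pm u_*\hat u_1$. For fixed $j$, the matrix
\[
\frac{H_j(x(u_*e_1))-H_j(x(-u_*e_1))}{2u_*}
\]
is therefore a real polynomial in $c_+,c_-,r$ and $u_*^2$. Substitute $r=s_j-\xi$ and $u_*^2=(s_j-\xi)/(1-s_j)$. We get a polynomial of degree $O(d)$ in $(c_+,c_-,\xi)$, whose coefficients depend only on $j$.

Let $z_i\in\R^K$, with $K=O(d^3)$, list the monomials up to this degree, evaluated at $\xi=\xi_i$. Then $\ell_{ji}=T_j(z_i\otimes P_i^{1/2})$ for a matrix $T_j$ with $KN$ columns, and
\[
\|\ell_{ji}\|_F^2=(T_j^TT_j)\bullet(z_iz_i^T\otimes P_i).
\]
By (\ref{ellbound}), (\ref{off}) and (\ref{diag}), Lemma \ref{lem:det} applies after multiplication by $3/\Delta$, with $T$ bounded by a power of $1/\epsilon$. It yields $m=O(Nd^3\log(1/\epsilon))$. Finally, $m\ge R^3/(3\sqrt\epsilon)$ and $d^3\log(1/\epsilon)=o(1/R)$. Hence $N\ge R^4/\sqrt\epsilon$ for small $\epsilon$. \qed
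\end{proof}

\begin{rem}
No relation between the polynomials $H_j$ at different levels is assumed. This matters because Theorem \ref{thm:sos} gives regularity only within a level set of the denominator.
\end{rem}

\section{The size of semidefinite formulations}

In this section, we first analyze the grid formulation and then prove the lower bounds.

Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $W$. Given an integer $K\ge1$, let ${\mathcal G}$ consist of the eigenvalues and the numbers
\[
\lambda_j+(\lambda_{j+1}-\lambda_j)\sin^2\frac{i\pi}{2K}\qquad(1\le j<n,~0<i<K).
\]
Consider the formulation
\begin{eqnarray*}
({\rm SDP}_{\mathcal G})~~&\max&\sum_{\rho\in{\mathcal G}}(B/\rho+D)\bullet X_\rho\\
&{\rm s.t.}&\sum_{\rho\in{\mathcal G}}\tr X_\rho=1,\\
&&(W-\rho I)\bullet X_\rho=0,~X_\rho\succeq0\quad(\rho\in{\mathcal G}).
\end{eqnarray*}
After the equations are eliminated, it has the form (\ref{form}) and size at most $n^2K$.

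\begin{thm}\label{thm:upper}
For every $W\succ0$ and $\epsilon\in(0,1)$, we have $N_W(\epsilon)\le Cn^2\epsilon^{-1/2}$, where $C$ depends only on $\lambda_1$ and $\lambda_n$.
\end{thm}

\begin{proof}
The extreme points of a spectrahedron defined by two equations have rank at most one \cite{Pat}. Applied to $\{X\succeq0:\tr X=1,\,W\bullet X=\rho\}$, this shows that the value of $({\rm SDP}_{\mathcal G})$ is the maximum of $f_{B,D}$ over the unit vectors with $x^TWx\in{\mathcal G}$.

Let $x^*$ solve (P). If $x^{*T}Wx^*$ is an eigenvalue, there is no error. Otherwise it lies in some gap $(\lambda_j,\lambda_{j+1})$. Then $x^*$ lies on an arc $x(\theta)=x_-\cos\theta+x_+\sin\theta$, $0\le\theta\le\pi/2$, where $x_-$ and $x_+$ are unit vectors in the spectral subspaces below and above the gap. Put $\rho_\pm=x_\pm^TWx_\pm$ and $\rho=x(\theta)^TWx(\theta)$. Inside the gap, write $\rho=\lambda_j+(\lambda_{j+1}-\lambda_j)\sin^2\psi$. Then
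\[
\frac{{\rm d}\psi}{{\rm d}\theta}=\sqrt{\frac{(\rho-\rho_-)(\rho_+-\rho)}{(\rho-\lambda_j)(\lambda_{j+1}-\rho)}}\ge1 .
\]
So the arc meets a grid level within angle $\pi/(4K)$ of $x^*$. The derivative of $f_{B,D}(x(\theta))$ vanishes at $x^*$, and its second derivative is bounded in terms of $\lambda_1$ and $\lambda_n$. The error is therefore at most $C/K^2$. Take $K=\lceil\sqrt{C/\epsilon}\,\rceil$. \qed
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $\eta\in(0,1/4)$, there is an integer $n_0$ such that the following statements hold for every $W\succ0$ and all $\epsilon\in(0,\epsilon_0)$, where $\epsilon_0=\epsilon_0(W,\eta)>0$.
\begin{itemize}
\item[(a)] If $W$ has two distinct eigenvalues, each of multiplicity at least $n_0$, then
\[
N_W(\epsilon)\ge\epsilon^{-1/2+\eta}.
\]
\item[(b)] If $n\ge4n_0$ and $\lambda_{2n_0}<\lambda_{n-2n_0+1}$, then
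\[
N_W(\epsilon)\ge\epsilon^{-1/4+\eta}.
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $\gamma=\eta/5$, and let $p$ be as in Section 4. Put $k=\lceil12p/\gamma\rceil$, take $q$ from Theorem \ref{thm:sos}, and set $n_0=pq$. Order the coordinates so that $J={\rm diag}(I_p,-I_p)$, and put ${\bf J}=J\otimes I_q$. Call a symmetric pencil $M(s)=M_0+sM_1$ of order $2n_0$ \emph{nonnegative} if
\[
F_M(X):=X^TM(X^T{\bf J}X)X\ge0\quad\text{for all }X\in S^{2n_0-1}.
\]
Consider the following property of a pair $(N,\epsilon)$.
\begin{itemize}
\item[$(*)$] There is a Borel map $Q:S^{2n_0-1}\to{\mathcal S}^N_+$ with $\tr Q\le1$ such that, for every nonnegative pencil with $\|M_0\|,\|M_1\|\le1$, some $P\succeq0$ satisfies $\tr P\le N\epsilon^{-2}$ and $|Q\bullet P-F_M|\le\epsilon$ on the sphere.
\end{itemize}

\emph{Step 1: for small $\epsilon$, property $(*)$ implies $N\ge\epsilon^{-1/2+4\gamma}$.} We may assume $N\le1/\epsilon$. Use the parameters (\ref{par}) and (\ref{nodes}), and note that $m\le1/\epsilon$ and $d^{-k}\le\epsilon^6$. For $(y,z)$ in $\Omega_p$ or $\Omega_{pq}$, put
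\[
\iota_j(y,z)=\Big(\sqrt{\tfrac{1+s_j}2}\,y,\;\sqrt{\tfrac{1-s_j}2}\,z\Big).
\]
This parametrizes the level $s_j$ of the form $J$, or of ${\bf J}$, on the unit sphere. Apply Theorem \ref{thm:sos} to the block diagonal function $\frac1m\bigoplus_jQ\circ\iota_j$, of order $mN$, and take the diagonal blocks of the result. We obtain $g$, $\omega$ and $H_1,\ldots,H_m\in{\mathcal P}_d$ such that the functions
\[
\bar Q_j(y,z)=\Ex_\omega Q\big(g(\iota_j(y,z)\otimes\omega)\big)
\]
on $\Omega_p$ satisfy
\begin{equation}\label{close}
\|\bar Q_j-H_j^TH_j\|_1\le Cm\sqrt{mN}\,d^{-k}=O(\epsilon^4).
\end{equation}
Here $g$ is regarded as a block diagonal orthogonal matrix, which commutes with ${\bf J}$.

By Lemma \ref{lem:psd}, the pencil $M=g(M_{\xi_i}\otimes I_q)g^T$ is nonnegative. If $x$ is a unit vector with $x^TJx=s_j$, then
\[
F_M(g(x\otimes\omega))=x^TM_{\xi_i}(s_j)x
\]
for every unit vector $\omega$. The coefficients of $M$ have norm $O(1/R)$. Property $(*)$ therefore gives $P_i\succeq0$, with $\tr P_i=O(\epsilon^{-3}/R)$, that represents $F_M$ with error $O(\epsilon/R)$. Averaging over $\omega$ and using (\ref{close}), we see that the polynomial
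\[
\pi_{ji}=(H_j^TH_j)\bullet P_i-\iota_j^TM_{\xi_i}(s_j)\iota_j\in{\mathcal P}_{2d}
\]
satisfies $\|\pi_{ji}\|_1=O(\epsilon/R)$.

The scalar polynomials in ${\mathcal P}_{2d}$ form a $G_p$-invariant space of dimension at most $(2d+1)^{2p}=O(1/R)$. On the diagonal, its reproducing kernel is constant and equal to this dimension. Hence
\[
\sup|\pi_{ji}|^2\le\frac CR\|\pi_{ji}\|_2^2\le\frac CR\|\pi_{ji}\|_1\sup|\pi_{ji}|,
\]
and $\sup|\pi_{ji}|=O(\epsilon/R^2)=O(R^2\Delta^2)$.

It remains to make $H_j$ homogeneous. Regard it as a polynomial of degree at most $2d$ in $x=\iota_j(y,z)$. Stack its even part and the products of its odd part with the $2p$ coordinates of $x$. Then multiply the homogeneous components by powers of $\|x\|^2$ to reach degree $2d$. On the unit sphere, this replaces $H_j^TH_j$ by the average of its values at $x$ and $-x$. Since $x^TM_{\xi_i}(s_j)x$ is even, (\ref{cert}) holds. Theorem \ref{thm:kink} completes Step 1.

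\emph{Step 2: from a formulation to $(*)$.} In both cases there are numbers $\alpha>\beta$ and a subspace ${\mathcal V}$ of dimension $2n_0$ on which the form $W$ has matrix ${\rm diag}(\alpha I_{n_0},\beta I_{n_0})$ in an orthonormal basis. In case (a), we take ${\mathcal V}$ invariant under $W$. In case (b), let $\beta=\lambda_{2n_0}$ and $\alpha=\lambda_{n-2n_0+1}$. For $i\le2n_0$, consider the plane spanned by the eigenvectors for $\lambda_i$ and $\lambda_{n+1-i}$ in a fixed orthonormal eigenbasis. Choose a unit vector with $x^TWx=\alpha$ in each of $n_0$ of these planes, and one with $x^TWx=\beta$ in each of the others. These vectors span ${\mathcal V}$.

Identify ${\mathcal V}$ with $\R^{2n_0}$, and let $M$ be a nonnegative pencil with $\|M_0\|,\|M_1\|\le1$. Put
\[
B=M_0-\frac{\alpha+\beta}{\alpha-\beta}M_1,\qquad D=\frac2{\alpha-\beta}M_1,
\]
and extend both matrices by zero on ${\mathcal V}^\perp$. For unit vectors $X\in{\mathcal V}$, we have
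\[
f_{B,D}(X)=F_M(X)/X^TWX\ge0 .
\]
From now on, constants may depend on $W$. Let $\Pi^\perp$ be the projection onto ${\mathcal V}^\perp$. Comparing a unit vector $x\in\R^n$ with a nearest unit vector of ${\mathcal V}$ gives $f_{B,D}(x)\ge-C\|\Pi^\perp x\|$. In case (a), the matrices $B,D,W$ have no cross terms between ${\mathcal V}$ and ${\mathcal V}^\perp$, and the same comparison gives $f_{B,D}(x)\ge-C\|\Pi^\perp x\|^2$. Therefore the objective becomes nonnegative on all of $S^{n-1}$ if we add to $D$ the matrix
\[
C\Pi^\perp\ \text{ in case (a)},\qquad C\big(\epsilon^{1/2}I+\epsilon^{-1/2}\Pi^\perp\big)\ \text{ in case (b)}.
\]
On ${\mathcal V}$, this changes the objective by $0$ and $O(\epsilon^{1/2})$, respectively. The new numerators have norms $O(1)$ and $O(\epsilon^{-1/2})$, respectively.

Now suppose that an $\epsilon$-accurate formulation of size $N$ exists. Scale the new numerators to norm at most one, apply Lemma \ref{lem:fact}, and scale $P$ back. Restrict $Q$ to ${\mathcal V}$, multiply it by $X^TWX/\alpha\le1$, and multiply $P$ by $\alpha$. For small $\epsilon$, this gives property $(*)$ for $(N+1,C\epsilon)$ in case (a), and for $(N+1,C\epsilon^{1/2})$ in case (b). By Step 1,
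\[
N+1\ge(C\epsilon)^{-1/2+4\gamma}\quad\text{and}\quad N+1\ge(C\epsilon^{1/2})^{-1/2+4\gamma},
\]
respectively. Since $4\gamma<\eta$, both statements follow. \qed
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:main}(a) together prove (\ref{exponent}).

\begin{rem}
The hypothesis of (b) holds whenever $n\ge4n_0$ and the eigenvalues of $W$ are simple. In both (a) and (b), the condition number of $W$ can be arbitrarily close to one. The proof gives $n_0=\exp(O(\eta^{-2}\log(1/\eta)))$, which we have not tried to optimize.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} concerns formulations of type (\ref{form}). It does not bound the running time of adaptive algorithms, and it does not apply to subproblems whose constraints involve the numerators, such as those in \cite{NSX,WWX}.
\end{rem}

\section{Conclusions}

We have asked whether the one-dimensional search used for maximizing the sum of two generalized Rayleigh quotients can be absorbed into one small SDP whose feasible set is independent of the numerators. In the worst case it cannot. A grid over the denominator has size $O(\epsilon^{-1/2})$, and no exponent below $1/2$ works for all denominators, although in fixed dimension the optimal value is computable in time polynomial in $\log(1/\epsilon)$. Two questions remain open. For large pencils with simple eigenvalues, our bounds place the exponent only between $1/4-\eta$ and $1/2$. For small dimensions, and for denominators that differ by a matrix of small rank, they give no lower bound.

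\end{document}
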